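# A short proof of convergence rates for variational regularization with Poisson and empirical process data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Tikhonov regularization of a possibly nonlinear equation $F(f^\dagger)=g^\dagger$, with a shifted Kullback–Leibler data fidelity term and a Hilbert norm penalty. The data are a Poisson or an empirical process with density $g^\dagger$ on a bounded Lipschitz domain in $\mathbb R^d$. Suppose that $F$ is Lipschitz continuous into $H^u$ with $u>d/2$, that its values are non-negative and uniformly bounded, and that $f^\dagger$ satisfies a Hölder-type variational source condition of order $\tau\in(0,u)$. We show that an a priori parameter choice gives the root mean square error $O(n^{-\tau/(2\tau+2u+d)})$. Simayi, Sprung and Hohage obtained this rate with $d$ replaced by $\tilde d>d$, and reached $\tilde d=d$ only under a conjecture. Our proof of the rate uses Taylor's formula, the Sobolev inequality and the variance of a linear statistic. We also recover their pathwise bound in negative Besov norms for $d\le\tilde d<2u$. An example shows that Besov smoothness of $f^\dagger$ alone cannot replace the source condition.

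**Keywords:** variational regularization, convergence rate, Poisson process, empirical process, Kullback–Leibler divergence, source conditions.

## 1. Introduction

Let $\mathscr B$ be a subset of a real Hilbert space $\mathbb X$, and let $F$ map $\mathscr B$ to non-negative functions on a bounded Lipschitz domain $\mathbb M\subset\mathbb R^d$. We wish to recover $f^\dagger\in\mathscr B$ in

$$F(f^\dagger)=g^\dagger \tag{1}$$

from a random point measure $G_n$ with mean $g^\dagger\,\mathrm dx$. Poisson data of this kind arise in photonic imaging [12], and i.i.d. samples arise in the identification of stochastic differential equations [5]. For a fixed shift $\delta>0$ and a parameter $\alpha>0$, the estimator is

$$\widehat f_\alpha\in\operatorname*{argmin}_{f\in\mathscr B}\Big[\mathscr S_\delta(G_n,F(f))+\frac\alpha2\|f\|_{\mathbb X}^2\Big],\qquad
\mathscr S_\delta(G_n,g):=\int_{\mathbb M}g\,\mathrm dx-\int_{\mathbb M}\ln(g+\delta)\,(\mathrm dG_n+\delta\,\mathrm dx). \tag{2}$$

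Antoniadis and Bigot [1] obtained optimal rates for linear Poisson problems by a wavelet Galerkin method. The shifted functional in (2) goes back to Hohage and Werner [11, 22]. The rates in [5, 12, 22] allow nonlinear operators, but are suboptimal for finitely smoothing ones. Simayi, Sprung and Hohage [17] improved them by adapting the white noise analysis of Weidling, Sprung and Hohage [21]; see also the theses [16, 18]. Their main result, [17, Theorem 4.10], gives the rate $n^{-\tau/(2\tau+2u+\tilde d)}$ for $\tilde d>d$. The case $\tilde d=d$ depends on a conjecture about the noise in $B^{-d/2}_{2,\infty}$. Their proof combines Talagrand-type concentration inequalities, Besov duality and interpolation, and a composition theorem for the logarithm in fractional Sobolev spaces.

In this paper we prove the rate without these tools, and for $\tilde d=d$ without the conjecture or a logarithmic factor. We assume that $0\le F(f)\le R$, that $F$ is Lipschitz into $H^u$ with $u>d/2$, and that a Hölder-type source condition holds. The idea is to expand the logarithm in (2) at $g^\dagger$. The remainder is non-negative and is integrated against $\mathrm dG_n+\delta\,\mathrm dx$. We discard the integral against $G_n$, because the shift alone supplies enough curvature. The remaining noise term is *linear* in $F(f)-g^\dagger$, and Parseval's identity controls it.

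Linearizing a penalized likelihood and measuring its score in a parameter-dependent Hilbert norm is classical; see Cox and O'Sullivan [4] and Gu and Qiu [8]. Our variance bound is a form of the effective dimension estimate [3], which was applied to nonlinear inverse regression in [15]. The treatment of the bias follows Grasmair [6], and absorbing the noise term is the device of [21, Theorem 2.6]. What we add is the use of the shift as a source of deterministic curvature. It removes the need for any localization or uniform estimate of the nonlinear part of the likelihood.

One point in the statement of [17, Theorem 4.10] needs care. Its proof uses a source condition with a specific Hölder index function, which does not follow from the printed hypotheses. Without it the assertion is false (Remark 4.4). We therefore state this condition explicitly, and we derive it from Besov smoothness under the usual stability estimate (Lemma 4.3). We also correct misprints in the exponents (Remark 4.8).

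Section 2 recalls the noise models and a Sobolev inequality. Section 3 bounds the linearized noise, and Section 4 proves the main result, Theorem 4.7. The proof of the rate consists of Lemmas 2.1, 3.1 and 4.5 and Proposition 4.6. Besov spaces are needed only for the assertions that mention them.

## 2. Preliminaries on the processes and on Sobolev spaces

Let $g^\dagger\ge0$ be integrable and $n\in\mathbb N$. We consider $G_n=\frac1n\sum_j\delta_{x_j}$ in two models. Either the points $x_j$ form a Poisson process with intensity $ng^\dagger$, or they are $n$ independent samples from the probability density $g^\dagger$. In both models $G_n$ is a finite non-negative measure, and for bounded measurable $\varphi$,

$$\mathbf E\Big[\Big(\int_{\mathbb M}\varphi\,(\mathrm dG_n-g^\dagger\mathrm dx)\Big)^2\Big]\le\frac1n\int_{\mathbb M}\varphi^2g^\dagger\,\mathrm dx. \tag{3}$$

In the first model this is Campbell's formula [13], and in the second it is the variance of a sample mean. The proof of the rate uses no other property of the data.

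Functions are real-valued. The spaces $H^t=B^t_{2,2}$ and $B^t_{2,q}$, $t>0$, consist of restrictions to $\mathbb M$ of the corresponding functions on $\mathbb R^d$, with the quotient norms. Stein's extension operator $\mathcal E$ [19, Chapter VI] is bounded from $W^{k,p}(\mathbb M)$ to $W^{k,p}(\mathbb R^d)$ for all integers $k\ge0$ and $1\le p\le\infty$. By interpolation it is also bounded on $H^t$ and $B^t_{2,q}$.

Fix $u>d/2$ and identify elements of $H^u$ with their continuous representatives. For $\alpha>0$ we equip $H^u$ with the equivalent Hilbert norm

$$\|h\|_\alpha^2:=\|h\|_{L^2}^2+\alpha\|h\|_{H^u}^2 .$$

**Lemma 2.1.** *There is a constant $C_S$, depending only on $\mathbb M$ and $u$, such that*

$$\|h\|_\infty^2\le C_S\,\alpha^{-\frac d{2u}}\|h\|_\alpha^2\qquad\text{for all }h\in H^u,\ \alpha>0 .$$

*Proof.* Let $H$ be the unitary Fourier transform of $\mathcal Eh$. By Fourier inversion and the Cauchy–Schwarz inequality,

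$$\|h\|_\infty^2\le\int_{\mathbb R^d}\frac{\mathrm d\omega}{1+\alpha|\omega|^{2u}}\ \int_{\mathbb R^d}(1+\alpha|\omega|^{2u})|H(\omega)|^2\,\mathrm d\omega .$$

By scaling, the first integral is a constant times $\alpha^{-d/(2u)}$, and the constant is finite because $2u>d$. The second is at most $C\|h\|_\alpha^2$, since $\mathcal E$ is bounded on $L^2$ and on $H^u$. $\square$

## 3. Bounds on the linearized noise

Define the random linear functional $\xi_n$ on $H^u$ and its norm by

$$\xi_n(h):=\int_{\mathbb M}\frac{h}{g^\dagger+\delta}\,(\mathrm dG_n-g^\dagger\mathrm dx),\qquad N_\alpha:=\sup_{\|h\|_\alpha\le1}|\xi_n(h)| . \tag{4}$$

By Lemma 2.1, $N_\alpha$ is finite for every realization.

### 3.1. The second moment

**Lemma 3.1.** *In both models, for all $\alpha>0$ and $n\in\mathbb N$,*

$$\mathbf E[N_\alpha^2]\le\frac{C_S|\mathbb M|}{4\delta}\,\frac{\alpha^{-\frac d{2u}}}{n}.$$

*Proof.* Let $(e_k)$ be an orthonormal basis of $(H^u,\|\cdot\|_\alpha)$. Parseval's identity, applied to $\xi_n$ and to evaluation at $x$, gives

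$$N_\alpha^2=\sum_k\xi_n(e_k)^2,\qquad \sum_ke_k(x)^2=\sup_{\|h\|_\alpha\le1}h(x)^2\le C_S\,\alpha^{-\frac d{2u}} .$$

By (3) and $4\delta g^\dagger\le(g^\dagger+\delta)^2$, we have $\mathbf E[\xi_n(e_k)^2]\le\frac1{4\delta n}\int_{\mathbb M}e_k^2\,\mathrm dx$. Summing over $k$ proves the claim. $\square$

### 3.2. Comparison with negative Besov norms

This subsection serves only for the pathwise bound in Theorem 4.7(ii). Let $d/2\le s<u$ and $A:=B^s_{2,1}$. As in the proof of [17, Theorem 4.8], we put

$$\|G_n-g^\dagger\|_{B^{-s}_{2,\infty}}:=\sup_{\|\varphi\|_A\le1}\Big|\int_{\mathbb M}\varphi\,(\mathrm dG_n-g^\dagger\mathrm dx)\Big| .$$

We use the standard embedding, product and interpolation inequalities

$$\|\varphi\|_\infty\le C\|\varphi\|_A,\qquad
\|\varphi\psi\|_A\le P\big(\|\varphi\|_\infty\|\psi\|_A+\|\varphi\|_A\|\psi\|_\infty\big),\qquad
\|h\|_A\le C\|h\|_{L^2}^{1-\frac su}\|h\|_{H^u}^{\frac su}. \tag{5}$$

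On $\mathbb R^d$ they are found in [2, Chapter 2], and $\mathcal E$ transfers them to $\mathbb M$. The first two give $\|\varphi\psi\|_A\le P'\|\varphi\|_A\|\psi\|_A$ for some $P'$.

**Lemma 3.2.** *Suppose that $0\le g^\dagger\le R$ and $\|g^\dagger\|_A\le R'$. Then for every realization and all $\alpha>0$,*

$$N_\alpha\le C\,\alpha^{-\frac s{2u}}\|G_n-g^\dagger\|_{B^{-s}_{2,\infty}},$$

*where $C$ depends only on $\mathbb M,u,s,\delta,R,R'$.*

*Proof.* We divide by $g^\dagger+\delta$ through repeated squaring, a familiar device in Banach algebras (compare [7]). Put $q:=(R-g^\dagger)/(R+\delta)$ and $q_j:=q^{2^j}$. Then $0\le q\le\theta:=R/(R+\delta)<1$, and

$$\frac h{g^\dagger+\delta}=\frac1{R+\delta}\,\frac h{1-q}=\frac h{R+\delta}\prod_{j\ge0}(1+q_j).$$

By (5), $\|q_{j+1}\|_A\le2P\theta^{2^j}\|q_j\|_A$. These factors tend to zero, so $\sum_j\|q_j\|_A\le C\|q\|_A$. Hence the product converges in $A$, and

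$$\Big\|\frac h{g^\dagger+\delta}\Big\|_A\le\frac{\exp\big(P'\sum_j\|q_j\|_A\big)}{R+\delta}\,\|h\|_A\le C\|h\|_{L^2}^{1-\frac su}\|h\|_{H^u}^{\frac su}\le C\alpha^{-\frac s{2u}}\|h\|_\alpha .$$

Inserting this into (4) proves the claim. $\square$

## 4. Convergence rates for Poisson and empirical process data

### 4.1. Assumptions and source conditions

**Assumption 4.1 (Forward operator).** *For some $u>d/2$ and $R,L>0$, the operator $F:\mathscr B\to H^u$ satisfies*

$$0\le F(f)\le R,\qquad\|F(f_1)-F(f_2)\|_{H^u}\le L\|f_1-f_2\|_{\mathbb X}\qquad\text{for all }f,f_1,f_2\in\mathscr B .$$

The hypotheses of [17, Theorem 4.10] imply this assumption. There $F$ is non-negative and bi-Lipschitz into $H^u$, and $F(\mathscr B)$ is bounded in $B^s_{2,1}\subset L^\infty$ for some $s\ge d/2$.

For $g\in F(\mathscr B)$ and $h:=g-g^\dagger$, Taylor's formula for the logarithm on $[\delta,R+\delta]$ gives

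$$r:=\frac h{g^\dagger+\delta}-\ln\frac{g+\delta}{g^\dagger+\delta}\ \ge\ \frac{h^2}{2(R+\delta)^2}\ \ge\ 0. \tag{6}$$

The shifted Kullback–Leibler divergence is

$$\mathscr T_\delta(g^\dagger,g):=\int_{\mathbb M}\Big[g-g^\dagger-(g^\dagger+\delta)\ln\frac{g+\delta}{g^\dagger+\delta}\Big]\mathrm dx=\int_{\mathbb M}(g^\dagger+\delta)\,r\,\mathrm dx .$$

With $\kappa:=\delta/(R+\delta)$, it follows from (6) that

$$\|g-g^\dagger\|_{L^2}^2\le2\delta\kappa^{-2}\,\mathscr T_\delta(g^\dagger,g). \tag{7}$$

We measure the smoothness of $f^\dagger$ by a variational inequality of the type introduced in [9].

**Assumption 4.2 (Variational source condition).** *There is a concave increasing function $\Phi$ with $\Phi(0)=0$ such that*

$$\frac14\|f-f^\dagger\|_{\mathbb X}^2\le\frac12\|f\|_{\mathbb X}^2-\frac12\|f^\dagger\|_{\mathbb X}^2+\Phi\big(\mathscr T_\delta(g^\dagger,F(f))\big)\qquad\text{for all }f\in\mathscr B. \tag{8}$$

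Put $\Psi(\gamma):=\sup_{t\ge0}[\Phi(t)-t/\gamma]$ for $\gamma>0$. The case treated in [17] is the Hölder index function

$$\Phi(t)=c_0\,\rho^{\frac{2u}{u+\tau}}\,t^{\frac\tau{u+\tau}},\qquad c_0,\rho>0,\quad\tau\in(0,u). \tag{9}$$

Here $\Phi(t)$ is a weighted geometric mean of $c_0^{1+\tau/u}\rho^2\gamma^{\tau/u}$ and $t/\gamma$, so it is at most their sum. Therefore

$$\Psi(\gamma)\le c_0^{1+\tau/u}\rho^2\gamma^{\tau/u}. \tag{10}$$

The next lemma connects (9) with Besov smoothness. It is known in essence [10, 21], and we include a proof using the $K$-functional, which is also the tool of [14]. We write $H^{-u}$ for the dual of $H^u$.

**Lemma 4.3.** *Let $\mathbb X=L^2(\mathbb M)$, let Assumption 4.1 hold, and suppose that*

$$\|f_1-f_2\|_{H^{-u}}\le L'\|F(f_1)-F(f_2)\|_{L^2}\qquad\text{for all }f_1,f_2\in\mathscr B. \tag{11}$$

*If $f^\dagger\in\mathscr B$ and $\|f^\dagger\|_{B^\tau_{2,\infty}}\le\rho$ with $\tau\in(0,u)$, then (8) holds with (9). The constant $c_0$ depends only on $\mathbb M,u,\tau,\delta,R,L'$.*

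*Proof.* Put $e:=\|f-f^\dagger\|_{L^2}$ and $\eta:=\|F(f)-g^\dagger\|_{L^2}$. Expanding the squares shows that (8) is equivalent to

$$\langle f^\dagger,f^\dagger-f\rangle\le\tfrac14e^2+\Phi\big(\mathscr T_\delta(g^\dagger,F(f))\big).$$

If $\eta=0$, then $f=f^\dagger$ by (11) and there is nothing to prove. Since $B^\tau_{2,\infty}=(L^2,H^u)_{\tau/u,\infty}$ (see [20] and use $\mathcal E$), for every $t>0$ there is $v\in H^u$ with $\|f^\dagger-v\|_{L^2}+t\|v\|_{H^u}\le c\rho t^{\tau/u}$. Splitting $f^\dagger=(f^\dagger-v)+v$ gives

$$\langle f^\dagger,f^\dagger-f\rangle\le c\rho t^{\frac\tau u}e+cL'\rho t^{\frac\tau u-1}\eta\le\tfrac14e^2+c^2\rho^2t^{\frac{2\tau}u}+cL'\rho t^{\frac\tau u-1}\eta .$$

For $t=(\eta/\rho)^{u/(u+\tau)}$, the last two terms add up to $(c^2+cL')\rho^{2u/(u+\tau)}\eta^{2\tau/(u+\tau)}$. Now apply (7). $\square$

**Remark 4.4.** Some link between $F$ and the smoothness scale, such as (9) or (11), is indispensable. Let $\mathbb M=(0,1)$, $u=1$ and $m_k:=2^{2^k}$. Let $\mathscr B\subset L^2(\mathbb M)$ consist of the constant functions $0$ and $f_k:=2^{-k}$, $k\ge1$, and define

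$$F(0):=1,\qquad F(f_k)(x):=1+2^{-k}m_k^{-1}\sin(2\pi m_kx).$$

These are probability densities with values in $[\frac12,\frac32]$. By orthogonality of the sines and of their derivatives, $F$ is bi-Lipschitz into $H^1$. The functions $m^{-1}\sin(2\pi mx)$ are bounded in $B^1_{2,1}$, by interpolation between $L^2$ and $H^2$. Hence $F$ is also bounded and continuous into $B^1_{2,1}$. The set $\mathscr B$ is bounded in every $B^\tau_{2,\infty}$.

Since $\mathscr B$ is compact and $F$ is injective, $F^{-1}$ has a concave modulus of continuity $\omega$ with respect to the $L^2$ norms. Thus $\langle f^\dagger,f^\dagger-f\rangle\le\omega(\|F(f)-g^\dagger\|_{L^2})$, and by (7) Assumption 4.2 holds with some $\Phi$. So all the printed hypotheses of [17, Theorem 4.10] are met.

Now take $n=m_k^2$. In either model, the Kullback–Leibler divergence of the data law under $f_k$ from that under $0$ is at most $n\|F(f_k)-1\|_{L^2}^2\le\frac18$. By Pinsker's inequality, their total variation distance is at most $\frac14$. Under one of the two laws, any estimator therefore has error at least $2^{-k-1}=\ln2/\ln n$ with probability at least $\frac38$. No polynomial rate holds uniformly on $\mathscr B$.

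### 4.2. Error bounds and the main theorem

The following inequality is the key step. It has the form of the noise condition in [22, Assumption 1], with $C_{\rm err}=1/\kappa$. For Poisson data that paper takes $C_{\rm err}=1$, which leaves the logarithm inside the noise term. Giving up the factor $\kappa$ makes the noise term linear.

**Lemma 4.5.** *Under Assumption 4.1, for every realization and every $g\in F(\mathscr B)$,*

$$\mathscr S_\delta(G_n,g)-\mathscr S_\delta(G_n,g^\dagger)\ge\kappa\,\mathscr T_\delta(g^\dagger,g)-\xi_n(g-g^\dagger).$$

*Proof.* With $h$ and $r$ as in (6), the left-hand side equals

$$\int_{\mathbb M}h\,\mathrm dx-\int_{\mathbb M}\Big(\frac h{g^\dagger+\delta}-r\Big)(\mathrm dG_n+\delta\,\mathrm dx)=-\xi_n(h)+\int_{\mathbb M}r\,\mathrm dG_n+\delta\int_{\mathbb M}r\,\mathrm dx .$$

Since $r\ge0$, the middle term is non-negative. Since $\delta\ge\kappa(g^\dagger+\delta)$, the last term is at least $\kappa\mathscr T_\delta(g^\dagger,g)$. $\square$

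**Proposition 4.6.** *Let Assumptions 4.1 and 4.2 hold, and put $K:=4\max\{\delta\kappa^{-3},L^2\}$. For all $\alpha>0$ and every realization, any minimizer in (2) satisfies*

$$\|\widehat f_\alpha-f^\dagger\|_{\mathbb X}^2\le\frac{4K}{\alpha}N_\alpha^2+8\Psi\Big(\frac{2\alpha}\kappa\Big). \tag{12}$$

*Proof.* Write $e:=\|\widehat f_\alpha-f^\dagger\|_{\mathbb X}$, $h:=F(\widehat f_\alpha)-g^\dagger$ and $T:=\mathscr T_\delta(g^\dagger,F(\widehat f_\alpha))$. Compare the values of the functional in (2) at $\widehat f_\alpha$ and at $f^\dagger$. By Lemma 4.5, (8) and the definition of $\Psi$,

$$\kappa T+\frac\alpha4e^2\le\xi_n(h)+\alpha\Phi(T)\le N_\alpha\|h\|_\alpha+\frac\kappa2T+\alpha\Psi\Big(\frac{2\alpha}\kappa\Big).$$

Put $Q:=\frac\kappa2T+\frac\alpha4e^2$. By (7) and the Lipschitz condition,

$$\|h\|_\alpha^2\le2\delta\kappa^{-2}T+\alpha L^2e^2\le KQ .$$

Consequently

$$Q\le N_\alpha\sqrt{KQ}+\alpha\Psi\Big(\frac{2\alpha}\kappa\Big)\le\frac Q2+\frac K2N_\alpha^2+\alpha\Psi\Big(\frac{2\alpha}\kappa\Big).$$

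Subtracting $Q/2$ and using $e^2\le4Q/\alpha$ gives (12). $\square$

**Theorem 4.7.** *Let $G_n$ be a Poisson or an empirical process as in Section 2. Let Assumption 4.1 hold, and let Assumption 4.2 hold with the index function (9). For $\tilde d\ge d$ put*

$$\alpha^*:=(\rho\sqrt n)^{-\frac{2u}{\tau+u+\tilde d/2}},\qquad
\varepsilon_n:=\rho^{\frac{2u+\tilde d}{2\tau+2u+\tilde d}}\;n^{-\frac\tau{2\tau+2u+\tilde d}},$$

*and let $\widehat f_{\alpha^*}$ be a global minimizer in (2).*

*(i) There is a constant $C$, depending only on $\mathbb M,u,\tau,\delta,R,L,c_0$, such that*

$$\mathbf E\Big[\|\widehat f_{\alpha^*}-f^\dagger\|_{\mathbb X}^2\Big]^{1/2}\le C\,\varepsilon_n. \tag{13}$$

*This holds for all $n\in\mathbb N$ if $\tilde d=d$, and for all $n\ge\rho^{-2}$ if $\tilde d>d$.*

*(ii) If $\tilde d<2u$, then for all $n\in\mathbb N$ and every realization,*

$$\|\widehat f_{\alpha^*}-f^\dagger\|_{\mathbb X}^2\le C'\varepsilon_n^2\Big(1+n\|G_n-g^\dagger\|^2_{B^{-\tilde d/2}_{2,\infty}}\Big). \tag{14}$$

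*The constant $C'$ depends in addition on $\tilde d$ and on an upper bound for the finite norm $\|g^\dagger\|_{B^{\tilde d/2}_{2,1}}$.*

*In particular, under Assumption 4.1, both assertions hold if $\mathbb X=L^2(\mathbb M)$, $F$ satisfies (11), and $\|f^\dagger\|_{B^\tau_{2,\infty}}\le\rho$.*

If the minimizer is not chosen measurably, (13) holds for the outer expectation.

*Proof.* By (10) and (12), for all $\alpha>0$,

$$\|\widehat f_\alpha-f^\dagger\|_{\mathbb X}^2\le C\big(\alpha^{-1}N_\alpha^2+\rho^2\alpha^{\tau/u}\big). \tag{15}$$

The parameter $\alpha^*$ is chosen so that

$$\rho^2(\alpha^*)^{\tau/u}=n^{-1}(\alpha^*)^{-1-\frac{\tilde d}{2u}}=\varepsilon_n^2 .$$

For (i), take expectations in (15) and apply Lemma 3.1. If $\tilde d>d$ and $n\ge\rho^{-2}$, then $\alpha^*\le1$, so $(\alpha^*)^{-d/(2u)}\le(\alpha^*)^{-\tilde d/(2u)}$. For (ii), insert Lemma 3.2 with $s=\tilde d/2$ into (15). The last statement follows from Lemma 4.3. $\square$

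**Remark 4.8.** The bounds (54) and (55) of [17, Theorem 4.10] correspond to (14) and (13). The conditional bound (56) corresponds to (13) with $\tilde d=d$, which holds here unconditionally and with no logarithm.

The range $\tilde d<2u$ in (ii) is the one used in [17], whose proof sets $s=\tilde d/2<u$. The bound on $F(\mathscr B)$ in $B^s_{2,1}$ assumed there makes $C'$ independent of $f^\dagger$ and $\rho$.

The printed statement has $\tau$ in place of $u$ in the numerator of the exponent of $\alpha^*$. Our dependence on $n$ is the one used in its proof. We have also replaced the printed powers of $\rho$ by those that result from balancing (15). For fixed $\rho$ this changes only constants.

The exponent $\tau/(2\tau+2u+d)$ is the one identified as order optimal in [17], on the basis of the linear theory in [1]. We do not reprove the matching lower bound. We also neither use nor decide [17, Conjecture 3.2]. That conjecture controls the noise at all frequency scales simultaneously, whereas the estimator (2) requires only the norm $N_\alpha$ at a single value of $\alpha$.

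## References

[1] A. Antoniadis and J. Bigot. Poisson inverse problems. *Ann. Statist.*, 34(5):2132–2158, 2006.

[2] H. Bahouri, J.-Y. Chemin and R. Danchin. *Fourier Analysis and Nonlinear Partial Differential Equations*. Springer, 2011.

[3] A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 7(3):331–368, 2007.

[4] D. D. Cox and F. O'Sullivan. Asymptotic analysis of penalized likelihood and related estimators. *Ann. Statist.*, 18(4):1676–1695, 1990.

[5] F. Dunker and T. Hohage. On parameter identification in stochastic differential equations by penalized maximum likelihood. *Inverse Problems*, 30(9):095001, 2014.

[6] M. Grasmair. Generalized Bregman distances and convergence rates for non-convex regularization methods. *Inverse Problems*, 26(11):115014, 2010.

[7] K. Gröchenig and A. Klotz. Norm-controlled inversion in smooth Banach algebras, I. *J. London Math. Soc.*, 88(1):49–64, 2013.

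[8] C. Gu and C. Qiu. Smoothing spline density estimation: theory. *Ann. Statist.*, 21(1):217–234, 1993.

[9] B. Hofmann, B. Kaltenbacher, C. Pöschl and O. Scherzer. A convergence rates result for Tikhonov regularization in Banach spaces with non-smooth operators. *Inverse Problems*, 23(3):987–1010, 2007.

[10] T. Hohage and F. Weidling. Characterizations of variational source conditions, converse results, and maxisets of spectral regularization methods. *SIAM J. Numer. Anal.*, 55(2):598–620, 2017.

[11] T. Hohage and F. Werner. Iteratively regularized Newton-type methods for general data misfit functionals and applications to Poisson data. *Numer. Math.*, 123(4):745–779, 2013.

[12] T. Hohage and F. Werner. Inverse problems with Poisson data: statistical regularization theory, applications and algorithms. *Inverse Problems*, 32(9):093001, 2016.

[13] J. F. C. Kingman. *Poisson Processes*. Oxford University Press, 1993.

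[14] P. Miller and T. Hohage. Convergence rates for oversmoothing Banach space regularization. arXiv:2203.02339, 2022.

[15] A. Rastogi, G. Blanchard and P. Mathé. Convergence analysis of Tikhonov regularization for non-linear statistical inverse learning problems. arXiv:1902.05404, 2019.

[16] Y. Simayi. *Convergence rates for variational regularization of inverse problems in exponential families*. Dissertation, University of Göttingen, 2019.

[17] Y. Simayi, B. Sprung and T. Hohage. Convergence rates for variational regularization of inverse problems with Poisson and empirical process data. Preprint, 2 October 2019.

[18] B. Sprung. *Convergence rates for variational regularization of statistical inverse problems*. Dissertation, University of Göttingen, 2019.

[19] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

[20] H. Triebel. *Theory of Function Spaces*. Birkhäuser, 1983.

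[21] F. Weidling, B. Sprung and T. Hohage. Optimal convergence rates for Tikhonov regularization in Besov spaces. arXiv:1803.11019, 2018.

[22] F. Werner and T. Hohage. Convergence rates in expectation for Tikhonov-type regularization of inverse problems with Poisson data. *Inverse Problems*, 28(10):104004, 2012.
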